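# How Many Buckets Does CountGauss Need to Fool Convex Sets?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The CountGauss transform replaces an $m\times n$ Gaussian matrix $\tilde G$ by $GS$, where $S$ is a CountSketch with $B$ buckets and $G$ is an $m\times B$ Gaussian matrix. For $GSX$ to be close to $\tilde GX$ in total variation for every $n\times d$ matrix $X$, one needs $B=\Omega(d^2)$. What if the output is only tested for membership in a convex set? We show that, for a fixed number $m$ of rows and small constant error, $d\cdot\mathrm{polylog}(d)$ buckets fool all convex sets if and only if $m\le4$. If the convex set may depend on $G$, the number of buckets required is $d^{\max\{1,m/4\}}$ up to logarithmic factors, for every fixed $m$. As a consequence, a single CountSketch with $d\cdot\mathrm{polylog}(d)$ rows is likely to preserve, up to small constant error, the distribution of any one prescribed convex function of $N(0,X^TX)$. The upper bounds make no assumption on $X$ and do not depend on $n$.

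## 1 Introduction

A CountSketch matrix $S\in\mathbb R^{B\times n}$ has independent columns, each a uniformly random standard basis vector with a uniformly random sign. Kapralov, Potluru and Woodruff [KPW16] proposed the product $GS$, called CountGauss, as a substitute for a dense Gaussian matrix $\tilde G$. They compare $GSX$ with $\tilde GX$ in total variation, using a number of buckets quadratic in $d$.

The birthday paradox makes this quadratic dependence unavoidable. If $X=I_d$ and $B=o(d^2)$, then with probability $1-o(1)$ two columns of $GS$ agree up to sign. The sketch $SX$ is then rank deficient, and the total variation distance tends to one.

Many uses of a Gaussian vector involve only convex events. The nonnegative matrix factorization algorithm of [KPW16] asks whether a row of the transform lies in the normal cone of a vertex. Calibrating a confidence region asks whether some norm of a Gaussian vector is below a threshold. The event that some two columns agree is far from convex. This leads to our question:

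*Can convex sets detect the collisions of CountSketch, or can they be fooled with far fewer than $d^2$ buckets?*

### 1.1 Our Results

In the first two results, $m$ is fixed, the error is a small constant, and $d$ grows.

**Up to four rows.** For $m\le4$, a nearly linear number of buckets fools every convex subset of $\mathbb R^{m\times d}$, for every $X$. A linear number is necessary.

**Five or more rows.** For $m\ge5$, a nearly linear number no longer suffices. If the convex set may depend on $G$, the threshold is $d^{m/4}$ up to logarithmic factors. If it may not, $\Omega(d^{3/2-2/m}/\log d)$ buckets are still necessary. We do not determine the exact exponent in this last case.

**Reusing one sketch.** Fix a convex function $F$, such as a norm, and draw one CountSketch with $d\cdot\mathrm{polylog}(d)$ rows. With probability $0.99$, the distribution function of $F$ under $N(0,X^TS^TSX)$ is uniformly within $0.01$ of its distribution function under $N(0,X^TX)$. Its quantiles can therefore be simulated from $SX$ alone, with any number of samples, although $SX$ may have lost rank. The error is additive, so this does not by itself improve the factorization guarantee of [KPW16], which involves cones of small solid angle.

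## 2 CountGauss Against Convex Tests

For random matrices $P,P'$ of the same shape, let
$$D_{conv}(P,P')=\sup_{K}\big|\Pr[P\in K]-\Pr[P'\in K]\big|,$$
where $K$ ranges over convex Borel sets. Unless $G$ is said to be fixed, $G\in\mathbb R^{m\times B}$ and $\tilde G\in\mathbb R^{m\times n}$ have i.i.d. $N(0,1)$ entries and are independent of $S$. We write
$$\zeta=\min\{1,4/m\}.$$
Constants, including those in $O(\cdot)$, may depend on $m$ and on nothing else. The notation $\tilde O(\cdot)$ also hides powers of $\log B$.

**Theorem 1.** *For every $m\ge1$ there is a constant $C$ with the following property. For every $B\ge3$ there is a set $\mathcal E$ of $m\times B$ matrices with $\Pr[G\in\mathcal E]\ge1-1/B$ such that, for every fixed $G\in\mathcal E$, all $n,d$, and every $X\in\mathbb R^{n\times d}$,*
$$D_{conv}(GSX,\tilde GX)\le C(\log B)^C\,(d/B^\zeta)^{1/6}.$$
*The same bound holds when $G$ is random.*

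For fixed $G$ the exponent $\zeta$ is optimal, however $G$ is chosen.

**Theorem 2.** *For every $m\ge1$ there is $c>0$ such that, if $n=d$ and $B\le c\,d^{\max\{1,m/4\}}$, then $D_{conv}(GS,\tilde G)\ge1/4$ for every fixed $G\in\mathbb R^{m\times B}$.*

The transition between four and five rows persists when $G$ is random.

**Theorem 3.** *For every $m\ge1$ there are $c,C>0$ such that the following hold for $n=d\ge2$ and random $G$.*

1. *If $B\le cd$, then $D_{conv}(GS,\tilde G)\ge c$.*
2. *If $m\ge5$ and $B>cd$, then $D_{conv}(GS,\tilde G)\ge1-C\big(B\log d\,/\,d^{3/2-2/m}\big)^2$.*

The case of two rows allows us to fix $S$ instead of $G$.

**Corollary 4.** *Let $B\ge3$ and $X\in\mathbb R^{n\times d}$, and let $g\in\mathbb R^B$ and $\tilde g\in\mathbb R^n$ be standard Gaussian row vectors independent of $S$. Put $\Delta=C(\log B)^C(d/B)^{1/6}$ for a suitable absolute constant $C$. For every convex Borel set $K\subseteq\mathbb R^d$ and convex function $F:\mathbb R^d\to\mathbb R$, neither depending on $S$,*
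$$\mathbf E_S\big(\Pr[gSX\in K\mid S]-\Pr[\tilde gX\in K]\big)^2\le3\Delta,$$
$$\mathbf E_S\sup_t\big|\Pr[F(gSX)\le t\mid S]-\Pr[F(\tilde gX)\le t]\big|=O(\Delta^{1/3}).$$

*Proof.* Let $Y=\Pr[gSX\in K\mid S]$ and $y=\Pr[\tilde gX\in K]$. The rows of $GSX$ are independent given $S$. Theorem 1, applied to $K$ with $m=1$ and to $K\times K$ with $m=2$, therefore gives $|\mathbf EY-y|\le\Delta$ and $|\mathbf EY^2-y^2|\le\Delta$. The first bound follows.

For the second, we may assume $\Delta\le1$. Let $t_i$ be an $(i/k)$-quantile of $F(\tilde gX)$ for $0<i<k$. By monotonicity, the supremum is at most $1/k$ plus the largest error on the convex sets $\{F<t_i\}$ and $\{F\le t_i\}$. Its expectation is at most $1/k+\sqrt{6k\Delta}$. Take $k=\lceil\Delta^{-1/3}\rceil$. ∎

We now describe the idea behind Theorem 1. Given $G$, the columns of $GS$ are independent samples from a table of $2B$ points in $\mathbb R^m$. We would like to move these samples until their law is Gaussian. Moving them arbitrarily is too expensive, since a convex set can add up the displacements of all the columns.

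Moves with conditional mean zero are much cheaper. A hyperplane separating the starting point from the convex set is determined before the moves are made, and in its normal direction the moves cancel. Convex sets have Gaussian perimeter $O(d^{1/4})$, so we can afford a variance of about $d^{-1/2}$ per column.

At length scale $s$, the density of the table has relative fluctuations of about $(Bs^m)^{-1/2}$. Moving that fraction of the mass by distance $s$ removes them, at a cost in variance of $B^{-1/2}s^{2-m/2}$. For $m\le4$ this is at most $B^{-1/2}$ at every scale $s\le1$. For $m>4$ the finest scale $s=B^{-1/m}$ dominates and costs $B^{-2/m}$. Comparing with $d^{-1/2}$ gives the condition $B^\zeta\gg d$. The proof must also handle the sparse tails of the table, and it must construct mean-zero moves in both directions, including from a continuous law onto the atoms.

## 3 Other Related Work

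**Total variation.** The main theorem of [KPW16] states that $B=O(\delta^{-1}d^2\sqrt m\log^4n)$ buckets give distance $\delta$, and a simpler argument there uses $O(d^2m)$ buckets for constant $\delta$. The proof of the first bound treats the rows of $GSX$ as independent, although they share $S$. We use neither bound. Li and Woodruff [LW21] study the corresponding question for products of dense Gaussian matrices.

**Subspace embeddings.** CountSketch needs $\Omega(d^2)$ rows to embed an arbitrary $d$-dimensional subspace [NN13]. Nearly linear size suffices when all leverage scores are small [BDN15]. Our results apply in the range where the embedding property fails.

**Normal approximation on convex sets.** Given $G$, one can apply the bounds of Bentkus [Ben05] or Fang and Koike [FK20]. If $\ell_a$ are the leverage scores of $X$, these require $\sum_a\ell_a^{3/2}\ll d^{-1/4}$ and $\sum_a\ell_a^2\ll d^{-1/2}$ respectively. For $X=I_d$ they give nothing, however large $B$ is.

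**Techniques.** We use Nazarov's anisotropic form [Naz03] of Ball's Gaussian perimeter bound [Bal93]. Lemma 12 is a vector form of an inequality of Zamir and Feder [ZF93], proved by Lehec's method [Leh13]. Mean-zero moves are the classical martingale couplings of the convex order. Our sum over scales is a second-order analogue of the one in optimal matching [AKT84], where the critical dimension is two. Dimension four is also critical for the entropy integral of convex functions, whose metric entropy has order $\epsilon^{-m/2}$ [Bro76].

## 4 Proof of Theorem 1

By enlarging $C$, we may assume that $B$ exceeds a large constant and that $d\le B^\zeta$. Let $\gamma=N(0,I_m)$, with density $\varphi$. Let $g_1,\dots,g_B$ be the columns of $G$. Given $G$, the columns of $GS$ are i.i.d. with law
$$\nu=\frac1{2B}\sum_{j=1}^B(\delta_{g_j}+\delta_{-g_j}).$$
We treat the two signs of the error separately.

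**Definition 5.** For a probability measure $\mu$ on $\mathbb R^m$, let $\Xi_\mu$ be an $m\times n$ matrix with i.i.d. columns of law $\mu$. Set
$$D^\pm(\mu)=\sup\ \pm\big(\Pr[\Xi_\mu X\in K]-\Pr[\Xi_\gamma X\in K]\big),$$
where the supremum is over all $n$, all $X\in\mathbb R^{n\times d}$ and all convex Borel sets $K$.

Linear preimages of convex sets are convex. To bound $D^\pm$ it is therefore enough to consider matrices $U$ with at most $d$ columns, all orthonormal. We denote their rows by $u_a^T$ and put $A_T=\sum_{a\in T}u_au_a^T$. If $T$ contains each index with probability $\pi$, then
$$\mathbf E\|A_T\|_F^2=\sum_{a,b}\langle u_a,u_b\rangle^2\Pr[a,b\in T]\le\pi d.\tag{1}$$

We will use the following bound on Gaussian shells.

**Theorem 6** (Nazarov [Naz03]). *Let $Z$ be a standard Gaussian vector, let $A$ be positive definite, and let $E=\{A^{1/2}x:\|x\|_2<1\}$. For convex $K$ put $K^+=K+E$ and $K^-=\{x:x+E\subseteq K\}$. Then $\Pr[Z\in K^+\setminus K^-]\le C\|A\|_F^{1/2}$ for an absolute constant $C$.*

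Nazarov proves that every convex set has perimeter at most $C\|A\|_F^{1/2}$ under $N(0,A^{-1})$. The form above follows by a linear change of variables and integration over the inner and outer parallel sets, which are convex.

**Claim 7** (Mixtures). *For probability measures $\eta,\mu$ and $\lambda\in[0,1]$,*
$$D^\pm\big((1-\lambda)\eta+\lambda\mu\big)\le D^\pm\big((1-\lambda)\eta+\lambda\gamma\big)+D^\pm(\mu).$$

*Proof.* In both mixtures, condition on the set of columns drawn from $\eta$ and on their values. The remaining columns are i.i.d. from $\mu$ in one case and from $\gamma$ in the other. They are multiplied by a submatrix of $X$ and tested against a translate of $K$. The signed difference of the two conditional probabilities is thus at most $D^\pm(\mu)$. ∎

The main step is to break $\nu-\gamma$ into a few pieces, each of which is harmless as a small perturbation of $\gamma$.

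**Lemma 8.** *There is a set $\mathcal E$, depending only on $m$ and $B$, with $\Pr[G\in\mathcal E]\ge1-1/B$ and the following property. For every $G\in\mathcal E$ and each choice of sign, there are $k=O(\log^{m+1}B)$ probability measures $\mu_i$ and a number $1\le\Lambda=O(\log B)$ such that*
$$\nu-\gamma=\Lambda\sum_{i=1}^k(\mu_i-\gamma),\qquad D^\pm(\mu_i)=\tilde O\big((d/B^\zeta)^{1/6}\big).$$
*Moreover, every entry of every $G\in\mathcal E$ has absolute value at most $3\sqrt{\log B}$.*

We first deduce the theorem from the lemma.

**Proof of Theorem 1.** Fix $G\in\mathcal E$ and a sign. Put $L=k\Lambda$ and
$$\mu=\frac1k\sum_i\mu_i=\gamma+\frac{\nu-\gamma}{L}.$$
Applying Claim 7 once for each $i$ gives $D^\pm(\mu)\le\sum_iD^\pm(\mu_i)$.

Let $\theta_j=(1-1/L)^j$ and $\nu_j=(1-\theta_j)\nu+\theta_j\gamma$. Then $\nu_0=\gamma$ and $\nu_{j+1}=(1-\theta_j)\nu+\theta_j\mu$. Claim 7 gives $D^\pm(\nu_{j+1})\le D^\pm(\nu_j)+D^\pm(\mu)$. For $t=\lceil5L\log B\rceil$ we obtain
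$$\theta_t\le B^{-5},\qquad D^\pm(\nu_t)\le tD^\pm(\mu)=\tilde O\big((d/B^\zeta)^{1/6}\big).$$

It remains to pass from $\nu_t$ to $\nu$. Generate $\Xi_{\nu_t}$ from $\Xi_\nu$ by replacing each column, independently with probability $\theta_t$, by a fresh Gaussian. The column differences are independent and centered, so
$$\mathbf E\|(\Xi_\nu-\Xi_{\nu_t})U\|_F^2=O(\theta_t\,d\log B)=O(B^{-4}\log B).$$
The two products are therefore at distance less than $1/B$, except with probability $O(B^{-2}\log B)$. Take $A=B^{-2}I$ in Theorem 6, and apply the bound on $D^\pm(\nu_t)$ to $K^\pm$. The shell has Gaussian measure $O(d^{1/4}/B)$, so
$$D^\pm(\nu)\le D^\pm(\nu_t)+O(B^{-1/2}).$$
This proves the bound for fixed $G\in\mathcal E$. Averaging over $G$ adds at most $1/B$. ∎

**Organization.** Section 4.1 defines $\mathcal E$. Section 4.2 identifies three kinds of harmless perturbation. Section 4.3 decomposes $\nu-\gamma$ within one small cube, and Section 4.4 combines the cubes to prove Lemma 8.

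### 4.1 The typical set $\mathcal E$ of tables

Set
$$N=B/\log B,\qquad\rho=3\sqrt{\log B},\qquad\tau=1/\sqrt{\log B}.$$
A *box* is a product of $m$ intervals. Let $\mathcal E$ be the set of $G$ whose entries lie in $[-\rho,\rho]\setminus\tau\mathbb Z$ and which satisfy
$$|\nu(R)-\gamma(R)|\le C_0\Big(\sqrt{\gamma(R)/N}+1/N\Big)\quad\text{for every box }R.\tag{2}$$
In particular, $\nu(R)=O(\gamma(R)+1/N)$. The next claim is standard and is proved in the appendix.

**Claim 9.** *If the constant $C_0$ is large enough, then $\Pr[G\in\mathcal E]\ge1-1/B$.*

A *cell* is an open cube $\tau(j+(0,1)^m)$, $j\in\mathbb Z^m$, that meets $[-\rho,\rho]^m$. There are $O(\log^mB)$ cells, and for $G\in\mathcal E$ they carry all the mass of $\nu$. For a cell $Q$, we write $3Q,5Q,7Q$ for the closed concentric cubes of sides $3\tau,5\tau,7\tau$. Put
$$\gamma'=N(0,(1-\tau^2)I_m),\qquad\pi_Q=\gamma'(Q),\qquad p_Q=\pi_Q/\tau^m.$$
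Since $\rho\tau=3$, the function $\|x\|_2^2$ varies by $O(1)$ on $7Q$, and $\tau^2\|x\|_2^2=O(1)$ there. Hence
$$\varphi(x)=\Theta(p_Q)\quad\text{for }x\in7Q.\tag{3}$$

### 4.2 Three kinds of harmless perturbation

We identify an absolutely continuous measure with its density. Thus $\alpha\le c$ means that $\alpha$ has a Lebesgue density bounded by $c$.

**Definition 10** (Split). Let $\omega$ be a finite nonnegative measure on pairs $(x,z)\in\mathbb R^m\times[-s,s]^m$. Its *source* $\alpha$ is its image under $(x,z)\mapsto x$. Its *target* $\alpha'$ is the average of its images under $(x,z)\mapsto x+z$ and $(x,z)\mapsto x-z$. We call $\alpha'-\alpha$ a *split of step $s$*. It *lies in* a set if $\alpha$ and $\alpha'$ are both supported there.

Every split has total mass zero and first moment zero.

**Lemma 11.** *There is a constant $c_0>0$ such that the following holds for every cell $Q$, every $r\in(0,1]$, and every split $\alpha'-\alpha$ of step $s$ lying in $7Q$.*

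1. *If $\alpha\le c_0rp_Q$, then $\mu=\gamma+(\alpha'-\alpha)$ is a probability measure and*
$$D^+(\mu)=O\big((d\pi_Q)^{1/6}(rs^2/\tau^2)^{1/3}\big).$$
2. *If $\alpha'\le c_0p_Q$, and either $r=1$ or $\alpha\le c_0rp_Q$, then $\mu=\gamma-(\alpha'-\alpha)$ is a probability measure and $D^-(\mu)$ obeys the same bound.*

*Proof.* Write $\pi=\pi_Q$ and $\gamma_y=N(y,\tau^2I_m)$, so that $\gamma=\int\gamma_y\,d\gamma'(y)$. Choose $c_0$ so that $\gamma_y\ge2c_0\tau^{-m}=2c_0p_Q/\pi$ on $7Q$ for all $y\in Q$.

**Step 1: coupling one column.** We couple $Z\sim\gamma$ with $\xi\sim\mu$. Draw a label $y\sim\gamma'$. If $y\notin Q$, draw $Z\sim\gamma_y$ and set $\xi=Z$. Suppose now that $y\in Q$. To *move* a point $x$ will mean to draw $z$ from the conditional law of $\omega$ given $x$, and to go to $x\pm z$ with a uniformly random sign.

In case 1 we have $\alpha/\pi\le r\gamma_y/2$. Draw $Z\sim\gamma_y$ and move it with probability $\frac{d(\alpha/\pi)}{d\gamma_y}(Z)\le r$. The result $\xi$ has law $\gamma_y+(\alpha'-\alpha)/\pi$.

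In case 2, the measure $\mu_y=\gamma_y-(\alpha'-\alpha)/\pi$ has mass one and dominates $\gamma_y/2+\alpha/\pi$. Draw $\xi\sim\mu_y$ and move it with probability $\frac{d(\alpha/\pi)}{d\mu_y}(\xi)$. This probability is at most $r$ under either alternative in the hypothesis. The result $Z$ has law $\gamma_y$.

In both cases, averaging over $y$ gives $\xi\sim\mu$, and $Z\sim\gamma_y$ given $y$. Given the label and the starting point, the displacement is centered and has covariance at most $\sigma^2I_m$, where $\sigma^2=mrs^2$.

**Step 2: comparing convex probabilities.** Couple all $n$ columns independently, and condition on their labels. Let $T$ be the set of columns whose label lies in $Q$. Let $P$ and $P'$ be the matrices of starting points and of end points, each multiplied by $U$.

For $\epsilon'>0$, define a positive definite operator on matrices by $\mathcal AV=\sigma^2VA_T+\epsilon'V$. Given the starting points, $\langle V,P'-P\rangle$ is centered and has variance at most
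$$\sigma^2\sum_{a\in T}\|Vu_a\|_2^2\le\langle V,\mathcal AV\rangle.$$

Let $E$ be the ellipsoid of Theorem 6 for $A=\lambda^2\mathcal A$, and let $K_0$ be a nonempty convex set. If $P\notin K_0+E$, there is a separating direction $V\ne0$, depending on $P$, with
$$\langle V,P\rangle\ge\sup_{x\in K_0}\langle V,x\rangle+\lambda\langle V,\mathcal AV\rangle^{1/2}.$$
By Chebyshev's inequality, the conditional probability that $P'\in K_0$ is then at most $\lambda^{-2}$. Hence
$$\Pr[P'\in K_0]\le\Pr[P\in K_0+E]+\lambda^{-2}.\tag{4}$$
This also holds trivially for empty $K_0$.

In case 1 take $K_0=K$. In case 2 take $K_0=K^-$ and use $K^-+E\subseteq K$. We obtain, respectively,
$$\Pr[\Xi_\mu U\in K]\le\Pr[\Xi_\gamma U\in K^+]+\lambda^{-2},\qquad\Pr[\Xi_\gamma U\in K^-]\le\Pr[\Xi_\mu U\in K]+\lambda^{-2}.$$
Given the labels, $\Xi_\gamma U$ is Gaussian with covariance $\tau^2I$. By Theorem 6, the one-sided error is at most $O(\lambda\|\mathcal A\|_F^{1/2}/\tau)+\lambda^{-2}$. Optimizing $\lambda$ and letting $\epsilon'\to0$ gives
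$$O\big((\sigma^2\|A_T\|_F/\tau^2)^{1/3}\big).$$
Finally, average over the labels using (1) and Jensen's inequality. ∎

The factor $\pi_Q$ in Lemma 11 is what handles the tails. A cell with few table points needs large moves, but few columns fall in it.

The other two kinds of perturbation are harmless even in total variation. We prove both lemmas in the appendix.

**Lemma 12.** *If $\mu$ has mean zero, then $D^\pm(\mu)\le\sqrt{d\,D_{KL}(\mu\|\gamma)/2}$.*

**Lemma 13.** *If $\eta$ is a symmetric probability measure on $[-\rho,\rho]^m$ and $\kappa\in[0,1]$, then $D^\pm((1-\kappa)\gamma+\kappa\eta)=O(\rho\sqrt{\kappa d})$.*

### 4.3 Decomposing one cell

Fix $G\in\mathcal E$. Call a cell $Q$ *heavy* if $N\pi_Q\ge1$, and for such a cell put $\epsilon_Q=(N\pi_Q)^{-\zeta/2}\le1$. Since $\zeta\le1$,
$$\pi_Q\epsilon_Q^2\le N^{-\zeta}.\tag{5}$$
Let $\nu_Q$ and $\gamma_Q$ be the restrictions of $\nu$ and $\gamma$ to $Q$.

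Consider a split of step $s$ lying in $7Q$, together with $r\in(0,1]$ such that $rs^2/\tau^2=O(\epsilon_Q)$. We call the split *$(+)$-admissible* if $\alpha\le O(rp_Q)$. We call it *$(-)$-admissible* if $\alpha'\le O(p_Q)$ and either $r=1$ or $\alpha\le O(rp_Q)$. Up to constants, these are the two hypotheses of Lemma 11.

**Lemma 14.** *For every heavy cell $Q$ and each choice of sign,*
$$\nu_Q-\gamma_Q=\pm\sum_jh_j+R_Q,$$
*where the $h_j$ are $O(\log B)$ splits, each $(\pm)$-admissible, and $R_Q$ is a function supported in $7Q$ with $|R_Q|=O(\epsilon_Qp_Q\log B)$.*

*Proof.* We drop the subscript from $\pi,p,\epsilon$, and write $f=\nu_Q-\gamma_Q$.

**Step 1: terms that can be given either sign.** Call $a*\beta-a$ a *flexible term* if, for some $r\in(0,1]$ and $s\le\tau$ with $rs^2/\tau^2=O(\epsilon)$,

- $a$ is a function supported in $3Q$ with $|a|=O(rp)$, and
- $\beta$ is a symmetric probability measure on $[-s,s]^m$.

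Choose a smooth function $e$ with values in $[0,1]$, equal to $1$ on $3Q$, supported in $5Q$, and with second derivatives $O(\tau^{-2})$. For a large constant $C_1$, the function $\alpha=a+C_1rp\,e$ is nonnegative, and
$$a*\beta-a=(\alpha*\beta-\alpha)-C_1rp\,(e*\beta-e).$$
The first term on the right is the split given by $\omega=\alpha\otimes\beta$. Its source and target are both $O(rp)$, so it is admissible for both signs. By the symmetry of $\beta$ and Taylor's theorem, the second term is $O(rps^2/\tau^2)=O(\epsilon p)$. Both are supported in $7Q$.

Thus a flexible term equals an admissible split plus a function of size $O(\epsilon p)$. Applying this to $-a$ shows that it also equals *minus* an admissible split plus such a function. The negative of a flexible term is flexible.

**Step 2: the scales.** Let $J\ge0$ be the largest integer with $2^{Jm}\le N\pi$, and let $w=2^{-J}\tau$. Then $J=O(\log B)$ and $1\le Npw^m<2^m$. For $s\in\{w,2w,\dots,\tau\}$ put $r_s=(w/s)^{m/2}$. We have
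$$\frac{r_ss^2}{\tau^2}=\Big(\frac w\tau\Big)^{m/2}\Big(\frac s\tau\Big)^{2-m/2}\le\Big(\frac w\tau\Big)^{\min\{m/2,\,2\}}=O(\epsilon).\tag{6}$$

Let $b_s$ be the uniform law on $[-s,s]^m$, and let $\beta_s$ be the uniform law on $\{-s,s\}^m$. Then $b_{2s}=b_s*\beta_s$. The value $(f*b_s)(x)$ is $(2s)^{-m}$ times the $(\nu-\gamma)$-measure of the box $Q\cap(x+[-s,s]^m)$. By (2), (3) and $1/N\le pw^m$,
$$|f*b_s|=O(r_sp),\qquad\gamma_Q\le O(p),\qquad\nu_Q*b_w\le O(p).\tag{7}$$
Telescoping gives
$$f=(\nu_Q-\nu_Q*b_w)+(\gamma_Q*b_w-\gamma_Q)-\sum_{s=w,2w,\dots,\tau/2}\big((f*b_s)*\beta_s-f*b_s\big)+f*b_\tau,$$
where the sum is empty if $J=0$. By (6) and (7), the last term is $O(\epsilon p)$. The second term is flexible with $r=1$ and step $w$. Each summand is flexible with $r=r_s$ and step $s$. Only the first term remains.

**Step 3: the atoms.** For the sign $-$, note that $\nu_Q-\nu_Q*b_w$ is minus the split given by $\omega=\nu_Q\otimes b_w$. Its target is $O(p)$ by (7), so it is $(-)$-admissible with $r=1$.

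For the sign $+$, we need a split that creates the atoms. Write
$$\nu_Q-\nu_Q*b_w=\big[\nu_Q+\nu_Q*b_{2w}-2\nu_Q*b_w\big]-\big[(\nu_Q*b_w)*\beta_w-\nu_Q*b_w\big].$$
The second bracket is flexible. For the first, let $\omega$ be twice the image of $\nu_Q\otimes b_w$ under $(g,z)\mapsto(g+z,z)$. This splits the point $g+z$ into $g$ and $g+2z$. Its source is $2\nu_Q*b_w\le O(p)$ and its target is $\nu_Q+\nu_Q*b_{2w}$. The first bracket is therefore a $(+)$-admissible split with $r=1$ and step $w$.

Applying Step 1, with the required sign, to the $O(J+1)$ flexible terms completes the proof. ∎

### 4.4 Proof of Lemma 8

Let $\Omega$ be the complement of the union of the heavy cells. It is symmetric about the origin. By (2) and (3), every cell that is not heavy has mass $O(1/N)$ under both $\gamma$ and $\nu$. Outside the cells, $\nu$ has no mass and $\gamma$ has mass $O(B^{-4})$. Hence $\gamma(\Omega)$ and $\kappa:=\nu(\Omega)$ are both $\tilde O(1/B)$.

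Write the restriction of $\nu$ to $\Omega$ as $\kappa\eta$, where $\eta$ is a symmetric probability measure on $[-\rho,\rho]^m$. Summing Lemma 14 over the heavy cells gives
$$\nu-\gamma=\pm\sum_jh_j+\kappa(\eta-\gamma)+R,\qquad R=\sum_QR_Q+\kappa\varphi-\varphi\mathbf 1_\Omega,\tag{8}$$
with $O(\log^{m+1}B)$ splits $h_j$. Let $\Lambda=C_2\log B$ for a large constant $C_2$. For each term $h$ on the right of (8), we take $\gamma+h/\Lambda$ as one of the measures $\mu_i$. There are three types.

**Splits.** Each $h_j/\Lambda$ satisfies the relevant hypothesis of Lemma 11. By (5),
$$D^\pm(\gamma\pm h_j/\Lambda)=O\big((d\pi_Q\epsilon_Q^2)^{1/6}\big)=O\big((d/N^\zeta)^{1/6}\big).$$

**Rare atoms.** Lemma 13 gives $D^\pm\big(\gamma+\frac\kappa\Lambda(\eta-\gamma)\big)=\tilde O(\sqrt{d/B})$.

**The remainder.** Every other term of (8), including the left side, has mass zero and first moment zero. The same is therefore true of $R$. Each point lies in $O(1)$ of the cubes $7Q$, so (3) and (5) give $|R|\le O(\log B)\,\varphi$ and
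$$\int\frac{R^2}\varphi\le O(\log^2B)\sum_Q\pi_Q\epsilon_Q^2+O\big(\kappa^2+\gamma(\Omega)\big)=\tilde O(B^{-\zeta}).$$
Thus $\gamma+R/\Lambda$ is a centered probability measure. Its KL divergence from $\gamma$ is at most its $\chi^2$ divergence, which is $\tilde O(B^{-\zeta})$. Lemma 12 gives $D^\pm(\gamma+R/\Lambda)=\tilde O(\sqrt{d/B^\zeta})$.

Since $d\le B^\zeta\le B$, all three bounds are $\tilde O((d/B^\zeta)^{1/6})$. Together with Claim 9, this proves the lemma. ∎

## 5 Proofs of the Lower Bounds

Throughout this section $n=d$, and $x_1,\dots,x_d$ denote the columns of $x\in\mathbb R^{m\times d}$. Note that $\|\tilde G\|_F^2$ has mean $md$ and variance $2md$.

### 5.1 Proof of Theorem 2

Suppose first that $B\le d$. Let $t$ be the largest absolute value of an entry of $G$, and consider the cubes $[-t,t]^{m\times d}$ and $(-t,t)^{m\times d}$. They have equal Gaussian measure. The matrix $GS$ always lies in the first, and lies in the second with probability at most $(1-1/B)^d\le1/e$. One of the two cubes therefore has error at least $(1-1/e)/2>1/4$. This settles $m\le4$.

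For $m\ge5$, let $W=\{\pm g_1,\dots,\pm g_B\}$. The function
$$\psi(v)=\|v\|_2^2-\operatorname{dist}(v,W)^2=\max_{g\in W}\big(2\langle v,g\rangle-\|g\|_2^2\big)$$
is convex. Put $h=B^{-1/m}/8$ and $t=md-dh^2/8$, and consider the convex sets
$$K_1=\{x:\|x\|_F^2\le t\}\ \subseteq\ K_2=\Big\{x:\sum_a\psi(x_a)\le t\Big\}.$$
Every column of $GS$ lies in $W$, so $GS$ never lies in $K_2\setminus K_1$.

The $h$-neighborhood of $W$ has Gaussian measure at most $2B(2h)^m\le1/2$. By Chebyshev's inequality, the following two events both hold with probability $1-O(B^{4/m}/d)$:

- at least $d/4$ columns of $\tilde G$ are at distance at least $h$ from $W$;
- $\big|\|\tilde G\|_F^2-md\big|<dh^2/8$.

Together they imply $\tilde G\in K_2\setminus K_1$. One of $K_1,K_2$ therefore has error at least $1/2-O(B^{4/m}/d)$. This is at least $1/4$ when $B\le cd^{m/4}$. ∎

### 5.2 Proof of Theorem 3

**Part 1.** Let $n_j$ be the number of columns hashed to bucket $j$. Given $S$, the variable
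$$Y_0=\|GS\|_F^2-md=\sum_jn_j(\|g_j\|_2^2-m)$$
is centered, has variance $v=2m\sum_jn_j^2\ge2md^2/B$, and has fourth moment $O(v^2)$. Hölder's inequality gives $\mathbf E\max\{Y_0,0\}=\mathbf E|Y_0|/2=\Omega(\sqrt v)$. By the Paley–Zygmund inequality,
$$\Pr\Big[\|GS\|_F^2\ge md+c_1\sqrt{2md^2/B}\Big]\ge c_1$$
for a constant $c_1\in(0,1)$. For $\tilde G$, the same event has probability at most $B/(c_1^2d)$. Its complement is a ball, so we may take $c=c_1^3/2$.

**Part 2.** By enlarging $C$, we may assume that $d$ is large and $cd<B\le d^{3/2}$. The test no longer knows the table, so it compares the columns with one another.

Fix a smooth even function $\chi:\mathbb R^m\to[0,1]$ with $\chi(0)=1$, supported in the open unit ball. Put $w=d^{-1/m}$ and $\lambda=c_2/\log d$ for a small constant $c_2$. Define
$$\chi_{ab}(x)=\chi\Big(\frac{x_a-x_b}w\Big),\qquad Y(x)=\sum_{a<b}\chi_{ab}(x),\qquad F(x)=\|x\|_F^2+\lambda w^2Y(x).$$

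**Step 1: $F$ agrees with a convex function on typical inputs.** Call $x$ *typical* if each of its columns is within distance $w$ of at most $C_3\log d$ other columns. A ball of radius $w$ has $\gamma$-measure $O(1/d)$. For $G\in\mathcal E$, it has $\nu$-measure $O((\log d)/d)$ by (2). By a Chernoff bound, a union bound and Claim 9, both $\tilde G$ and $GS$ are typical with probability $1-O(1/d)$ if $C_3$ is large.

Let $x$ and $y$ be typical, and expand $F(y)$ to first order at $x$. The term $\|\cdot\|_F^2$ leaves the remainder $\|y-x\|_F^2$. The function $w^2\chi_{ab}$ has bounded second derivatives, so its remainder has absolute value $O(\|y_a-x_a\|_2^2+\|y_b-x_b\|_2^2)$. This remainder vanishes unless columns $a$ and $b$ are within distance $w$ in $x$ or in $y$. Each index belongs to at most $2C_3\log d$ such pairs. For small $c_2$ it follows that
$$F(y)\ge F(x)+\langle\nabla F(x),y-x\rangle.$$
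Let $\bar F$ be the supremum of these affine functions of $y$ over all typical $x$. Its sublevel sets are closed and convex, and $\bar F=F$ at every typical point.

**Step 2: the means differ.** Let $\mu_0=\mathbf E\chi_{12}(\tilde G)=O(1/d)$. Two given columns of $GS$ are independent Gaussians with probability $1-1/B$, and are equal with probability $1/(2B)$. Hence
$$\mathbf E\chi_{12}(GS)\ge(1-1/B)\mu_0+1/(2B)\ge\mu_0+1/(4B).$$
The squared Frobenius norm has mean $md$ under both laws. Therefore
$$\Gamma:=\mathbf EF(GS)-\mathbf EF(\tilde G)=\Omega\Big(\frac{d^{2-2/m}}{B\log d}\Big).\tag{9}$$

**Step 3: the variances are $O(d)$.** First, $\operatorname{Var}\|GS\|_F^2=2m\,\mathbf E\sum_jn_j^2=O(d+d^2/B)=O(d)$.

Next, reveal the first three columns of $GS$ in order. Each one either uses an earlier bucket, which has probability at most $2/B$, or is a fresh Gaussian. It follows that $\mathbf E\chi_{12}=O(1/d)$ and $\mathbf E\chi_{12}\chi_{13}=O(1/d^2)$. The same bounds hold for $\tilde G$. Terms of $Y$ with disjoint pairs of indices are independent for $\tilde G$, and are independent for $GS$ given $G$. Thus both $\operatorname{Var}Y(\tilde G)$ and $\mathbf E\operatorname{Var}(Y(GS)\mid G)$ are $O(d^2/d+d^3/d^2)=O(d)$.

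Finally,
$$\mathbf E[Y(GS)\mid G]=\binom d2\frac1{B^2}\sum_{j,k}H_{jk},\qquad H_{jk}=\frac12\chi\Big(\frac{g_j-g_k}w\Big)+\frac12\chi\Big(\frac{g_j+g_k}w\Big).$$
The diagonal terms are independent and bounded, so their sum has variance $O(B)$. By the same count of overlapping pairs as above, the off-diagonal sum has variance $O(B^2/d+B^3/d^2)$. Since $B>cd$, the whole sum has variance $O(B^3/d^2)$. Hence $\operatorname{Var}\mathbf E[Y(GS)\mid G]=O(d^2/B)=O(d)$.

Since $\lambda w^2\le1$, we conclude that $F$ has variance $O(d)$ under both laws.

To finish, let $K=\{x:\bar F(x)\le\mathbf EF(\tilde G)+\Gamma/2\}$. By Step 1 and Chebyshev's inequality,
$$\Pr[\tilde G\in K]-\Pr[GS\in K]\ge1-O(d/\Gamma^2)-O(1/d).$$
By (9) and $B>cd$, both error terms are $O\big((B\log d/d^{3/2-2/m})^2\big)$. ∎

## References

[AKT84] M. Ajtai, J. Komlós and G. Tusnády. On optimal matchings. *Combinatorica* 4, 1984.

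[Bal93] K. Ball. The reverse isoperimetric problem for Gaussian measure. *Discrete Comput. Geom.* 10, 1993.

[Ben05] V. Bentkus. A Lyapunov-type bound in $\mathbb R^d$. *Theory Probab. Appl.* 49, 2005.

[BDN15] J. Bourgain, S. Dirksen and J. Nelson. Toward a unified theory of sparse dimensionality reduction in Euclidean space. *Geom. Funct. Anal.* 25, 2015.

[Bro76] E. M. Bronshtein. $\epsilon$-entropy of convex sets and functions. *Siberian Math. J.* 17, 1976.

[FK20] X. Fang and Y. Koike. Large-dimensional central limit theorem with fourth-moment error bounds on convex sets and balls. arXiv:2009.00339.

[KPW16] M. Kapralov, V. K. Potluru and D. P. Woodruff. How to fake multiply by a Gaussian matrix. *ICML*, 2016. arXiv:1606.05732.

[Leh13] J. Lehec. Representation formula for the entropy and functional inequalities. *Ann. Inst. H. Poincaré Probab. Statist.* 49, 2013. arXiv:1006.3028.

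[LW21] Y. Li and D. P. Woodruff. The product of Gaussian matrices is close to Gaussian. *RANDOM*, 2021. arXiv:2108.09887.

[Naz03] F. Nazarov. On the maximal perimeter of a convex set in $\mathbb R^n$ with respect to a Gaussian measure. *Geometric Aspects of Functional Analysis*, Lecture Notes in Math. 1807, 2003.

[NN13] J. Nelson and H. L. Nguyễn. Sparsity lower bounds for dimensionality reducing maps. *STOC*, 2013.

[ZF93] R. Zamir and M. Feder. A generalization of the entropy power inequality with applications. *IEEE Trans. Inform. Theory* 39, 1993.

## A Deferred Proofs

**Proof of Claim 9.** Almost surely no entry of $G$ lies in $\tau\mathbb Z$. Some entry exceeds $\rho$ in absolute value with probability at most $2mB\cdot B^{-9/2}\le1/(2B)$.

Call a box a *grid box* if its endpoints are among the standard normal quantiles of orders $0,1/B,\dots,1$. There are at most $(B+1)^{2m}$ grid boxes, and almost surely their boundaries have no $\nu$-mass. For each of them, $\nu(R)$ is an average of $B$ independent variables in $[0,1]$ with mean $\gamma(R)$. Bernstein's inequality and a union bound give (2) for all grid boxes with probability at least $1-1/(2B)$.

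Every box lies between two grid boxes, the inner one possibly empty, whose Gaussian measures differ by $O(1/B)$. Enlarging $C_0$ gives (2) for all boxes. ∎

**Proof of Lemma 12.** We use two facts from [Leh13, Proposition 1 and Section 3.3], the second due to Föllmer.

- If $W$ is a standard Brownian motion and $v$ is an adapted drift, then the law of $W_1+\int_0^1v_t\,dt$ has KL divergence at most $\frac12\mathbf E\int_0^1\|v_t\|_2^2\,dt$ from the standard Gaussian.
- Every $\mu$ of finite divergence has such a representation with equality, in which $\mathbf Ev_t$ equals the mean of $\mu$ for almost every $t$.

We may assume that the divergence is finite. Take independent optimal pairs $(W^{(a)},v^{(a)})$ for the columns of $\Xi_\mu$. Since $U$ has orthonormal columns, $\sum_aW^{(a)}_tu_a^T$ is a standard Brownian motion, and $\Xi_\mu U$ is represented by the drift $\sum_av_t^{(a)}u_a^T$. The $v_t^{(a)}$ are independent and centered, so the cross terms vanish and
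$$D_{KL}(\Xi_\mu U\,\|\,\Xi_\gamma U)\le\sum_a\|u_a\|_2^2\,D_{KL}(\mu\|\gamma)\le d\,D_{KL}(\mu\|\gamma).$$
Pinsker's inequality completes the proof. ∎

**Proof of Lemma 13.** Condition on the set $T$ of columns drawn from $\eta$ and on their values $\xi_a$. The product with $U$ is then Gaussian with mean $V=\sum_{a\in T}\xi_au_a^T$, and its rows are independent with covariance $I-A_T$. If $\|A_T\|_F\le1/2$, its KL divergence from the standard Gaussian is
$$\frac12\|V\|_F^2+\frac m2\big(-\operatorname{Tr}A_T-\ln\det(I-A_T)\big)=O\big(\|V\|_F^2+\|A_T\|_F^2\big).$$
By Pinsker's inequality, the conditional total variation distance is $O(\|V\|_F+\|A_T\|_F)$. This bound is trivially true when $\|A_T\|_F>1/2$.

The symmetry of $\eta$ gives $\mathbf E\|V\|_F^2\le m\rho^2\kappa d$, and (1) gives $\mathbf E\|A_T\|_F^2\le\kappa d$. Taking expectations proves the lemma. ∎
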